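# Recovering the error budget lost to filtering: an improvement of Weighted Focused BH with FDR control for every filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Discoveries among structured hypotheses are often filtered before they are reported. For independent $p$-values, Bogomolov and Nandi (2025) proved that Weighted Focused BH (WFBH) controls the post-filtering false discovery rate (FDR) if the filter is monotonic and the weights are monotone and satisfy a budget inequality. We propose Saturated Focused BH (SFBH), which controls this FDR in finite samples for every pre-specified filter and all positive weight functions. For monotonic filters and a class of weights containing the constant, Storey and DAG weights of that paper, SFBH never makes fewer discoveries than WFBH. On graphs with many small components, and under regularity conditions, it strictly raises the limiting threshold for every nontrivial fixed filter. As its number of rounds grows, it exhausts the FDR level up to the bias of null-proportion estimation. On a binary tree with $m$ nodes, it finds an entire path of signals of strength $3\sqrt{\log\log m}$, whereas WFBH needs strength about $\sqrt{2\log m}$ to find any.

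## 1 Introduction

In gene ontology and microbiome studies, the hypotheses are the nodes of a directed acyclic graph (DAG), and a raw list of rejections is hard to interpret. One may therefore keep only the rejected nodes whose ancestors are all rejected, or only those with no rejected descendant. Such filtering can destroy FDR control. Focused BH (Katsevich, Sabatti and Bogomolov, 2023) restores it by choosing the rejection threshold with the filter in mind.

Bogomolov and Nandi (2025), hereafter BN, added data-dependent weights $w_j(\mathbf p)$. Their main theorem states that the resulting method, WFBH, controls the FDR for valid independent $p$-values if the filter is monotonic, the weights are nondecreasing, and

$$\sum_{j\in\mathcal H_0}\mathbb E\big[1/w_j(\mathbf p^{j\to0})\big]\le m. \tag{1.1}$$

Here $m$ is the number of hypotheses, $\mathcal H_0$ indexes the true nulls, and $\mathbf p^{j\to v}$ is $\mathbf p$ with $p_j$ replaced by $v$.

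This theorem has two limitations. First, it excludes non-monotonic filters, for which WFBH can indeed fail (Section 2.1). Second, WFBH pays for all $m$ hypotheses, including those that the filter would discard however small their $p$-values were. Katsevich et al. (2023, Section 3.3) noted this loss. They proposed an oracle benchmark and a resampling approximation to it, but left FDR control for the latter open.

We address both limitations with one procedure. Section 2 presents it, together with its FDR control and its dominance over WFBH. Section 3 treats the DAG weights and smoothed $p$-values of BN and discusses related methods. Section 4 quantifies the gain in power, and Section 5 states what remains open. Proofs are in the appendices.

## 2 Saturated Focused BH

### 2.1 Preliminaries

Fix $q\in(0,1)$, and let $\mathrm{FDP}(\mathcal U)=|\mathcal U\cap\mathcal H_0|/|\mathcal U|$, with $0/0=0$ throughout.

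**Assumption 1.** For each $j\in\mathcal H_0$, $p_j$ is independent of $\mathbf p_{-j}$ and is superuniform: $\mathbb P[p_j\le t]\le t$ for $t\in[0,1]$.

**Definition 1** (Katsevich et al., 2023). A *filter* maps a set $\mathcal R\subseteq\{1,\dots,m\}$ and a vector $\mathbf p$ to a set $\mathfrak F(\mathcal R,\mathbf p)\subseteq\mathcal R$. It is *fixed* if it does not depend on $\mathbf p$. It is *monotonic* if $|\mathfrak F(\mathcal R,\mathbf p)|\ge|\mathfrak F(\mathcal R',\mathbf p')|$ whenever $\mathcal R\supseteq\mathcal R'$ and $\mathbf p\le\mathbf p'$.

The DAG-structured filter $\mathfrak F_{\rm DS}$ keeps the nodes of $\mathcal R$ whose ancestors all lie in $\mathcal R$. It preserves inclusions, so it is monotonic. The outer nodes filter keeps the nodes with no descendant in $\mathcal R$, and is not monotonic on a general DAG.

Given weight functions $w_j:[0,1]^m\to(0,\infty)$, put

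$$\mathcal R_t(\mathbf p)=\{j:w_j(\mathbf p)p_j\le t\},\qquad \mathcal U_t(\mathbf p)=\mathfrak F(\mathcal R_t(\mathbf p),\mathbf p).$$

The threshold $t=-1$ gives no discoveries. WFBH has base set $\mathcal R^*=\mathcal R_{t^*}$ and reports $\mathcal U^*=\mathcal U_{t^*}$, where

$$t^*(\mathbf p)=\max\big\{t\in\{0,w_1p_1,\dots,w_mp_m\}:mt\le q|\mathcal U_t(\mathbf p)|\big\}.$$

WFBH is not valid for all filters. Take $m=2$, $q\le2/3$, a uniform null $p_1$, a non-null $p_2=0$, and weights $(2/3,2)$, which satisfy (1.1). Let the filter delete hypothesis 2 exactly when $p_1\le3q/4$. The FDP is $1$ for $p_1\le3q/4$ and $1/2$ for $3q/4<p_1\le3q/2$, so the FDR is $9q/8$.

### 2.2 The Saturated Focused BH algorithm

We first choose *null scores* $h_j:[0,1]^m\to[0,\infty)$. Each is nondecreasing in $p_j$ and satisfies $\int_0^1h_j(\mathbf p^{j\to v})\,dv=1$. The main examples are $h_j\equiv1$ and Storey's score $\mathbf 1\{p_j>\lambda\}/(1-\lambda)$.

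Let $\alpha\le\beta$ be two threshold rules, that is, real functions of $\mathbf p$. The most that hypothesis $j$ can contribute to the FDP at a threshold between them is

$$e_j(\mathbf p)=\max_{\alpha(\mathbf p)\le t\le\beta(\mathbf p)}\frac{\mathbf 1\{j\in\mathcal U_t(\mathbf p)\}}{|\mathcal U_t(\mathbf p)|}.$$

With $\sup\emptyset=0$, define the *cost* of $j$ and the *load* of the window $[\alpha,\beta]$ by

$$c_j(\mathbf p)=\sup\{v:e_j(\mathbf p^{j\to v})>0\}\cdot\sup_v e_j(\mathbf p^{j\to v}),\qquad L[\alpha,\beta](\mathbf p)=\sum_{j=1}^m h_j(\mathbf p)c_j(\mathbf p). \tag{2.1}$$

The cost is the largest $p$-value with which $j$ could be reported, divided by the size of the smallest reported set that could contain it. A hypothesis that cannot pass the filter costs nothing. The load is a worst-case version of the FDR estimator of Luo, Fithian and Lei (2024).

Two vectors are *neighbors* if they differ in at most one coordinate. The procedure raises its threshold only when the load permits this at every neighbor of the data. Let $\mathcal K=\{-1\}\cup\big(\{0,q/m,2q/m,\dots\}\cap[0,1]\big)$.

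**Procedure 1 (SFBH).** The filter, the weight functions, the null scores and a number of rounds $S\ge1$ are specified in advance.

1. Set $\tau_0(\mathbf p)=t^*(\mathbf p)$ if $L[t^*,t^*](\mathbf y)\le q$ for every neighbor $\mathbf y$ of $\mathbf p$. Otherwise set $\tau_0(\mathbf p)=-1$.
2. For $s=0,\dots,S-1$, set $\tau_{s+1}=\tau_s\vee\kappa_s$, where
$$\kappa_s(\mathbf p)=\max\big\{\kappa\in\mathcal K:L[\tau_s,\tau_s\vee\kappa](\mathbf y)\le q\text{ for every neighbor }\mathbf y\text{ of }\mathbf p\big\}.$$
3. Report $\mathcal U_{\tau_S}(\mathbf p)$.

Appendix A shows that the set in Step 2 is nonempty. We take all these functions to be measurable. By the Tarski–Seidenberg theorem this is automatic for semialgebraic filters, weights and scores, such as fixed filters with the weights of Section 3.1.

### 2.3 General FDR control results

Call $b_j(\mathbf p)=h_j(\mathbf p)/w_j(\mathbf p^{j\to0})$ the *share* of hypothesis $j$. The next condition is needed only for the comparison with WFBH.

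**Condition 1.** The weights are nondecreasing in each coordinate, and $\sum_jb_j(\mathbf p)\le m$ for every $\mathbf p$.

Under Assumption 1, taking expectations gives (1.1). Proposition 1 below verifies Condition 1 for the constant, Storey and DAG weights.

**Theorem 1.**

(i) *Under Assumption 1, for every filter and all weight functions and null scores,*

$$\mathbb E\Big[\max_{\tau_{S-1}\le t\le\tau_S}\mathrm{FDP}(\mathcal U_t)\Big]\le q.$$

*In particular, SFBH controls the FDR at level $q$.*

(ii) *If the filter is monotonic and Condition 1 holds, then for every $\mathbf p$,*

$$\tau_0=t^*,\qquad\mathcal R_{\tau_S}\supseteq\mathcal R^*,\qquad|\mathcal U_{\tau_S}|\ge|\mathcal U^*|.$$

*For $\mathfrak F_{\rm DS}$, moreover, $\mathcal U_{\tau_S}\supseteq\mathcal U^*$.*

(iii) *The identity $\tau_0=t^*$ also holds for every fixed filter, if the weights are constant and satisfy Condition 1.*

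Part (i) drops all three conditions that BN place on the filter and the weights. Under (ii) or (iii), taking $S=1$ lets the researcher choose any threshold in $[t^*,\tau_1]$ after seeing the data, for example the one with the most discoveries. The choice $t^*$ recovers the guarantee of BN for weights satisfying Condition 1, and the guarantee of Katsevich et al. for fixed filters.

## 3 SFBH for testing hypotheses on a DAG

### 3.1 Data-adaptive weights and an explicit variant

We recall the DAG weights of BN. Let $\mathcal H_d$ be the set of nodes of depth $d$, where depth is one plus the length of the longest path from a root. The roots form one group. For $d>1$, each node with children in $\mathcal H_d$ defines a group consisting of those children. Let $n_d$ be the number of groups at depth $d$.

Fix $\lambda\in(0,1)$, a size cutoff $c$, and a set of depths $\mathcal D_w$. For a group $g$ at depth $d$, let

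$$w_g=\frac{|g|\,n_d}{|\mathcal H_d|}\,\hat\pi_g,\qquad 
\hat\pi_g=\begin{cases}\dfrac{1+\sum_{i\in g}\mathbf 1\{p_i>\lambda\}}{(1-\lambda)|g|},&|g|>c,\\[2mm]1,&|g|\le c.\end{cases}$$

If the depth of $j$ is in $\mathcal D_w$, then $1/w_j$ is the average of $1/w_g$ over the groups containing $j$. Otherwise $w_j=1$. The *Storey weights* are the case of a single group containing all hypotheses, with $c=0$.

Let $h_{j,g}$ be Storey's score if $|g|>c$, and $1$ otherwise. At depths in $\mathcal D_w$, let $h_j$ be the weighted average of the $h_{j,g}$ over $g\ni j$, with coefficients proportional to $1/w_g(\mathbf p^{j\to0})$. At other depths let $h_j=1$. We use these scores with these weights from now on.

**Proposition 1.** *The DAG weights and the Storey weights satisfy Condition 1. So do constant weights with $\sum_j1/w_j\le m$, taking $h_j\equiv1$.*

By Theorem 1(i), the first round need not be computed exactly: a lower bound on $\tau_1$ suffices. Write $\mathbf p^{ij\to z}$ for $\mathbf p$ with coordinates $i$ and $j$ set to $z$, allowing $i=j$, and put

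$$r_{ij}=1\vee|\mathcal U^*(\mathbf p^{ij\to1})|,\qquad \mathcal C_i(\kappa)=\{j:j\in\mathcal U_\kappa(\mathbf p^{ij\to0})\cup\mathcal U^*(\mathbf p^{ij\to0})\}.$$

**Proposition 2.** *Use $\mathfrak F_{\rm DS}$ and the DAG weights on any DAG. Let $\hat\kappa$ be the largest $\kappa\in\mathcal K$ such that*

$$\sum_{j\in\mathcal C_i(\kappa)}b_j(\mathbf p^{i\to z})\max\Big\{\frac qm,\frac\kappa{r_{ij}}\Big\}\le q\quad\text{for all }i\text{ and }z\in\{0,1\}. \tag{3.1}$$

*Then $\mathcal U_{t^*\vee\hat\kappa}$ contains $\mathcal U^*$, and its FDR is at most $q$ under Assumption 1.*

This variant takes polynomial time, using $O(m^2)$ runs of WFBH.

### 3.2 Smoothed $p$-values

Suppose that the $p$-values are valid and mutually independent, and that every descendant of a true null is a true null. Let $G_j$ consist of $j$ and its descendants. Smoothing (Loper et al., 2022) replaces $p_j$ by $\tilde p_j=T_j(\mathbf p_{G_j})$, where $T_j$ is nondecreasing and gives a valid $p$-value for independent uniform inputs.

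We compute the weights and the sets $\mathcal U_t$ from $\tilde{\mathbf p}$, use null scores $h_j$ that depend only on $\tilde p_j$, and regard all of these as functions of $\mathbf p$. Procedure 1 changes in two ways:

- Neighbors are vectors that differ only within a single $G_j$.
- The cost $c_j$ is the supremum of the expectation of $e_j$ when $\mathbf p_{G_j}$ is redrawn from a product of superuniform laws and the other coordinates are held fixed.

**Theorem 2.** *For this version, Theorem 1(i) holds for every DAG, filter, choice of weights and choice of the $T_j$. Theorem 1(ii) holds for monotonic filters and the DAG weights if the DAG is a tree and each $T_j$ is Simes' function or satisfies Condition 2 of BN.*

As in BN, a tree may have several roots. Their Condition 2 covers the Fisher, Stouffer and Tippett functions. The proof also removes the exact uniformity of the nulls assumed in their Theorem 2(iii). When some $G_j$ covers much of the graph, the neighborhoods are large and this version may be very conservative.

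### 3.3 Comparison to existing methods

Under independence, Katsevich et al. (2023) cover monotonic filters, and fixed filters composed with stable screening. For arbitrary filters, they and BN use reshaping, which lowers the threshold. For unit weights, the bound of Su (2018) also covers arbitrary filters, at the inflated level $q\log(e/q)$.

Recent uniform improvements of BH and adaptive BH use e-closure (Xu et al., 2025; Goeman, 2026; Ramdas, 2026) or compound e-values (Ignatiadis, Wang and Ramdas, 2026). They are not designed to recover the slack created by a filter. The leave-one-out improvement of Ignatiadis et al. replaces $w_j(\mathbf p)$ by $w_j(\mathbf p^{j\to0})$. This preserves Condition 1, so Theorem 1(ii) applies on top of it.

Yekutieli's (2008) method, DAGGER (Ramdas et al., 2019) and the method of Lei, Ramdas and Fithian (2021) exploit structural constraints directly. They come with no guarantee of matching WFBH.

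Several of our ingredients are known. The conditional decomposition of the FDR is that of Fithian and Lei (2022). Iterated calibration appears in Lee and Ren (2024) and Nguyen and Fithian (2025). Not charging for hypotheses that cannot be rejected goes back to Tarone (1990), and examining neighboring data sets is familiar from differential privacy. Luo et al. (2024) show that their estimator is conservative for a given selection procedure. Here the windows and the neighbor check allow the procedure to be chosen with such an estimator while retaining finite-sample control.

## 4 Power

In this section the $p$-values are not smoothed.

### 4.1 Graphs with many small components

Fix a DAG with $B$ nodes and a fixed filter on it, which need not be monotonic. Take $n$ disjoint copies of the DAG, so that $m=nB$, and filter each copy separately.

The copies are independent and identically distributed. Each has a random set $N$ of true nulls, which is the whole copy with positive probability. Given $N$, its $p$-values $P=(P_1,\dots,P_B)$ are independent and have densities, and those in $N$ are uniform. We use the Storey weights or the DAG weights.

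Call a node *pooled* if its weight is estimated across copies. All nodes are pooled for the Storey weights. For the DAG weights, only the roots are, and only if $1\in\mathcal D_w$. The common weight $\omega_n$ of the pooled nodes converges to a constant $\omega>0$. Every other weight depends only on its own copy, and not on $n$.

Let $\bar w_j$, $\bar b_j$ and $\bar{\mathcal U}_t$ denote the weights, shares and filtered set of one copy when $\omega_n$ is replaced by $\omega$. Let $w_{\min}$ be the smallest of the finitely many values of the $\bar w_j$, and put $I=(0,1\wedge\lambda w_{\min})$. Thresholds in $I$ reject no $p$-value above $\lambda$. Define $u(t)=\mathbb E|\bar{\mathcal U}_t(P)|$ and, for $t\in I$,

$$\phi(t)=\frac{\mathbb E|\bar{\mathcal U}_t(P)\cap N|}{u(t)},\qquad 
\rho(t)=\frac t{u(t)}\,\mathbb E\sum_{j=1}^B\bar b_j(P)\,\mathbf 1\{j\in\bar{\mathcal U}_t(P^{j\to0})\}.$$

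These are the limiting FDP and the limiting load at threshold $t$. Conditioning on $N$ and $P_{-j}$ shows that the null terms of $\rho$ sum to $\phi$. Hence

$$\rho(t)-\phi(t)=\frac t{u(t)}\,\mathbb E\sum_{j\notin N}\bar b_j(P)\,\mathbf 1\{j\in\bar{\mathcal U}_t(P^{j\to0})\}. \tag{4.1}$$

This is the usual bias from counting false nulls as true ones.

**Assumption 2.** The number $t_0=\max\{t\in[0,1]:Bt\le qu(t)\}$ is positive and is a limit of points at which $Bt<qu(t)$. The equation $\rho(t)=q$ has a solution in $I\cap[t_0,1]$.

Let $t_\infty$ be the smallest such solution.

**Theorem 3.** *Suppose that Assumption 2 holds and that the filter is not the identity. As $n\to\infty$:*

(i) *The WFBH threshold converges in probability to $t_0$, and its FDP to $\phi(t_0)\le\rho(t_0)<q$.*

(ii) *There are constants $t_0<t_1\le t_2\le\cdots$, with $t_s\to t_\infty$, such that $\tau_s\to t_s$ and $\mathrm{FDP}(\mathcal U_{\tau_s})\to\phi(t_s)$ in probability for each $s$.*

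(iii) *If all the scores are Storey's and non-null $p$-values never exceed $\lambda$, then $\phi(t_s)\to q$ as $s\to\infty$.*

One round thus gives a strictly larger limiting threshold. The number of rounds needed to come within a given distance of $t_\infty$ does not depend on $m$. In case (iii), if $\phi>q$ to the right of $t_\infty$, no larger threshold in $I$ is asymptotically valid, even when the distribution is known. In this sense SFBH attains the oracle benchmark of Katsevich et al., with finite-sample FDR control.

### 4.2 Sparse signals on a large tree

Consider a complete binary tree with $m$ nodes, the filter $\mathfrak F_{\rm DS}$, and the DAG weights with fixed $\lambda$ and any $c$ and $\mathcal D_w$. The false nulls form a rooted subtree with $k\ge1$ nodes. Let $p_j=1-\Phi(X_j)$, where the $X_j$ are independent, $N(\mu,1)$ for false nulls and $N(0,1)$ otherwise.

**Theorem 4.** *Fix $q<1/4$, and let $m\to\infty$ with $k=o(m)$.*

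(i) *If $\sqrt{2\log(m/k)}-\mu\to\infty$, then WFBH makes no discovery with probability tending to one.*

(ii) *If $\mu-\sqrt{2\log k}-\sqrt{2\log\log m}\to\infty$, then SFBH with any $S\ge1$ discovers every false null with probability tending to one.*

Both conclusions hold when $k\le m^{a}$ and $\mu=\sqrt{2r\log m}$ with $a<r<1-a$. For a single root-to-leaf path, both hold with $\mu=3\sqrt{\log\log m}$. The lower bound on $\tau_1$ used in the proof is computable in linear time. Top-down methods can also avoid paying for the whole tree, but SFBH does so while keeping every WFBH discovery on every data set.

## 5 Discussion

Under independence, neither the filter nor the weights need be restricted for post-filtering FDR control, and the budget assigned to hypotheses that the filter blocks can be spent on the others.

Three questions remain. Dominance is proved under the pointwise Condition 1; for weights known only to satisfy (1.1), SFBH is valid but we do not claim that it dominates WFBH. We have no efficient algorithm for several rounds with a general filter. Finally, we do not treat dependence other than that induced by smoothing.

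## Appendix A: Proof of Theorem 1

The load at $\mathbf y$ depends only on the values of the $e_j$ at neighbors of $\mathbf y$, and is nondecreasing in those values. In particular, shrinking the window at all neighbors of $\mathbf y$ cannot increase it.

**Lemma A1.** *Under Assumption 1, if $L[\alpha,\beta](\mathbf y)\le q$ for all $\mathbf y$, then $\mathbb E\max_{\alpha\le t\le\beta}\mathrm{FDP}(\mathcal U_t)\le q$.*

*Proof.* The maximum is at most $\sum_{j\in\mathcal H_0}e_j(\mathbf p)$. Fix $j\in\mathcal H_0$, and let $\sigma_j$ and $M_j$ be the two factors of $c_j$ in (2.1). Both are functions of $\mathbf p_{-j}$, and $e_j\le M_j\mathbf 1\{p_j\le\sigma_j\}$. Thus $\mathbb E[e_j\mid\mathbf p_{-j}]\le c_j$.

Since $h_j$ is nondecreasing in the superuniform variable $p_j$, we have $\mathbb E[h_j\mid\mathbf p_{-j}]\ge1$. Hence $\mathbb Ee_j\le\mathbb E[h_jc_j]$. The sum over $\mathcal H_0$ is at most $\mathbb E\,L[\alpha,\beta](\mathbf p)\le q$. ∎

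**Proof of (i).** We show by induction that $L[\tau_s,\tau_s](\mathbf y)\le q$ for all $\mathbf y$.

Let $s=0$. If $L[t^*,t^*](\mathbf y)\le q$, the claim follows because $\mathcal U_{\tau_0}$ is always $\mathcal U^*$ or empty. Otherwise every neighbor of $\mathbf y$ fails the check in Step 1, because the neighbor relation is symmetric. Then $\tau_0=-1$ at all these vectors, and the load at $\mathbf y$ is zero.

Suppose the claim holds for $s$. Then $\kappa=-1$ qualifies in Step 2, so $\kappa_s$ is well defined. Fix $\mathbf y$, and let $\bar\kappa$ be the largest of the finitely many values that $\kappa_s$ takes at neighbors of $\mathbf y$. Say it is taken at $\mathbf x$. Since $\mathbf y$ is a neighbor of $\mathbf x$, Step 2 gives $L[\tau_s,\tau_s\vee\bar\kappa](\mathbf y)\le q$. Also $\tau_{s+1}\le\tau_s\vee\bar\kappa$ at every neighbor of $\mathbf y$. Therefore

$$L[\tau_{s+1},\tau_{s+1}](\mathbf y)\le L[\tau_s,\tau_{s+1}](\mathbf y)\le L[\tau_s,\tau_s\vee\bar\kappa](\mathbf y)\le q.$$

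This completes the induction, and shows that Lemma A1 applies to $[\tau_{S-1},\tau_S]$. ∎

Part (a) of the next lemma is from the proof of Theorem 1 of BN. Part (b) is a pointwise form of the self-consistency argument of Blanchard and Roquain (2008).

**Lemma A2.** *Let the filter be monotonic and the weights nondecreasing.*

(a) *If $\mathbf p\le\mathbf p'$, then $\mathcal R^*(\mathbf p)\supseteq\mathcal R^*(\mathbf p')$ and $|\mathcal U^*(\mathbf p)|\ge|\mathcal U^*(\mathbf p')|$.*

(b) *Fix $\mathbf y$, $j$, $\kappa\ge0$ and $r\ge1$. Suppose that $|\mathcal U_t(\mathbf x)|\ge r$ whenever $\mathbf x=\mathbf y^{j\to v}$, $t^*(\mathbf x)\le t\le t^*(\mathbf x)\vee\kappa$ and $j\in\mathcal U_t(\mathbf x)$. Then the cost for the window $[t^*,t^*\vee\kappa]$ satisfies*

$$h_j(\mathbf y)c_j(\mathbf y)\le b_j(\mathbf y)\max\{q/m,\kappa/r\}.$$

*Proof.* (a) Let $t'=t^*(\mathbf p')$. Then $\mathcal R_{t'}(\mathbf p)\supseteq\mathcal R_{t'}(\mathbf p')$, so $mt'\le q|\mathcal U_{t'}(\mathbf p)|$. Round $t'$ down to the nearest element of $\{0,w_1(\mathbf p)p_1,\dots,w_m(\mathbf p)p_m\}$. This preserves both $\mathcal R_{t'}(\mathbf p)$ and the inequality. Hence $\mathcal R^*(\mathbf p)\supseteq\mathcal R_{t'}(\mathbf p)\supseteq\mathcal R^*(\mathbf p')$. Monotonicity of the filter gives the second claim.

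(b) Put $\gamma=\max\{q/m,\kappa/r\}$ and $f(v)=r\vee|\mathcal U^*(\mathbf y^{j\to v})|$. By (a), $f$ is nonincreasing. If $e_j(\mathbf y^{j\to v})>0$, then

$$e_j(\mathbf y^{j\to v})\le\frac1{f(v)},\qquad w_j(\mathbf y^{j\to0})\,v\le t^*(\mathbf y^{j\to v})\vee\kappa\le\gamma f(v).$$

For two such values $v,v'$, with $v''=v\vee v'$, it follows that

$$v\,e_j(\mathbf y^{j\to v'})\le\frac{v''}{f(v'')}\le\frac\gamma{w_j(\mathbf y^{j\to0})}.$$

Take suprema over $v$ and $v'$, and multiply by $h_j(\mathbf y)$. ∎

**Proof of (ii).** Lemma A2(b) with $\kappa=0$ and $r=1$ gives $L[t^*,t^*]\le(q/m)\sum_jb_j\le q$ everywhere. Thus $t^*=\tau_0\le\tau_S$, which implies the remaining claims. ∎

**Proof of (iii).** Suppose that $j\in\mathcal U^*(\mathbf x)$, where $\mathbf x=\mathbf y^{j\to v}$. The vectors $\mathbf x$ and $\mathbf y^{j\to0}$ have the same sets $\mathcal R_t$ and $\mathcal U_t$ for $t\ge t^*(\mathbf x)$, and the same weighted $p$-values above $t^*(\mathbf x)$. Rounding down as before shows that $\mathcal U^*(\mathbf x)=\mathcal U^*(\mathbf y^{j\to0})$.

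The size $r$ of this set therefore does not depend on $v$, and $w_jv\le qr/m$. Hence $c_j\le q/(mw_j)$, and again $L[t^*,t^*]\le q$. ∎

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The claim for constant weights is immediate. The DAG weights are nondecreasing. Each $h_j$ is a null score, because it averages null scores with coefficients that do not depend on $p_j$.

We claim that each group $g$ at depth $d$ satisfies

$$\sum_{j\in g}\frac{h_{j,g}}{w_g(\mathbf p^{j\to0})}\le\frac{|\mathcal H_d|}{n_d}. \tag{B.1}$$

For $|g|\le c$ this is an equality. For $|g|>c$, let $\ell$ be the number of $p$-values in $g$ above $\lambda$. Only these give nonzero terms, and each of them has $\hat\pi_g(\mathbf p^{j\to0})=\ell/\{(1-\lambda)|g|\}$. Each nonzero term thus equals $|\mathcal H_d|/(n_d\ell)$, which proves (B.1).

For $d\in\mathcal D_w$, the share $b_j$ is the average of the terms $h_{j,g}/w_g(\mathbf p^{j\to0})$ over $g\ni j$, so it is at most their sum. Summing (B.1) over the $n_d$ groups gives

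$$\sum_{j\in\mathcal H_d}b_j\le|\mathcal H_d|. \tag{B.2}$$

At other depths $b_j=1$, so (B.2) holds there too. Now sum over $d$. ∎

**Proof of Proposition 2.** By Proposition 1, $\kappa=0$ satisfies (3.1), so $\hat\kappa\ge0$. Let $\mathbf y=\mathbf p^{i\to z}$ with $z\in[0,1]$. The shares depend only on which $p$-values exceed $\lambda$, so their vector at $\mathbf y$ equals that at $\mathbf p^{i\to0}$ or at $\mathbf p^{i\to1}$.

Every $\mathbf x=\mathbf y^{j\to v}$ satisfies $\mathbf p^{ij\to0}\le\mathbf x\le\mathbf p^{ij\to1}$. Suppose that $j\in\mathcal U_t(\mathbf x)$ with $t^*(\mathbf x)\le t\le t^*(\mathbf x)\vee\hat\kappa$. Either $t=t^*(\mathbf x)$ or $t\le\hat\kappa$. Since $\mathfrak F_{\rm DS}$ preserves inclusions, Lemma A2(a) and monotonicity of the weights give $j\in\mathcal C_i(\hat\kappa)$ and $|\mathcal U_t(\mathbf x)|\ge r_{ij}$.

Lemma A2(b) and (3.1) now give $L[t^*,t^*\vee\hat\kappa](\mathbf y)\le q$. Thus $t^*\vee\hat\kappa\in[\tau_0,\tau_1]$, and Theorem 1 applies. ∎

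## Appendix C: Proof of Theorem 2

If $j\in\mathcal H_0$, then $\mathbf p_{G_j}$ has a product superuniform law and is independent of the other coordinates. Conditionally on those coordinates, $e_j$ has mean at most $c_j$ and $h_j(\tilde p_j)$ has mean at least one. So Lemma A1 remains true. The induction in Appendix A used only the symmetry of the neighbor relation and the properties of the load stated at the start of that appendix. These still hold, which proves the first claim.

For the second claim we use Lemma D1 of BN, which builds on Loper et al. (2022). It states that if $V$ has independent uniform coordinates, $T$ is one of the stated combining functions, and $f\ge0$ is nonincreasing, then

$$\mathbb E\big[\mathbf 1\{T(V)\le f(V)\}/f(V)\big]\le1.$$

Fix $j$ and the coordinates outside $G_j$. In a tree, the other nodes $i$ in the group of $j$ have $G_i\cap G_j=\emptyset$. Hence $\gamma=q/\{mw_j(\tilde{\mathbf p}^{j\to0})\}$ is constant. By Lemma A2(a), $f=\gamma|\mathcal U^*|$ is nonincreasing in $\mathbf p_{G_j}$. For the window $[t^*,t^*]$ we have $e_j\le\gamma\mathbf 1\{T_j\le f\}/f$.

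A product of superuniform laws is the law of $Q(V)$, where the coordinatewise quantile map $Q$ is nondecreasing and $Q(V)\ge V$. Since $T_j(Q(V))\ge T_j(V)$, the cited lemma applied to $f\circ Q$ gives $c_j\le\gamma$. By Proposition 1, $L[t^*,t^*]\le(q/m)\sum_jb_j(\tilde{\mathbf p})\le q$. Therefore $\tau_0=t^*$. ∎

## Appendix D: Proof of Theorem 3

Write $X_n\Rightarrow x$ if, for each fixed $d$, the supremum of $|X_n(\mathbf p')-x|$ over all $\mathbf p'$ differing from $\mathbf p$ in at most $d$ coordinates tends to zero in probability. Such a change affects at most $d$ copies and moves $\omega_n$ by $O(1/n)$. Thus $\omega_n\Rightarrow\omega$.

We use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). Let $g(Z,\theta)$ be bounded and measurable, and almost surely continuous at each given $\theta$ in a compact set. Then $\mathbb Eg(Z,\theta)$ is continuous, and averages over i.i.d. copies of $Z$ converge to it uniformly in $\theta$, in probability.

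**Step 1: counts.** For a given threshold and pooled weight, almost surely no weighted $p$-value of a copy equals the threshold. The filtered set is then locally constant in these two parameters. Hence $u$ is continuous and

$$\sup_{t\in[0,1]}\big|\,|\mathcal U_t|/n-u(t)\big|\Rightarrow0. \tag{D.1}$$

The same argument applies to the number of false discoveries.

**Step 2: the strict inequality at $t_0$.** Fix $\alpha\in I$ and a set $\mathcal R$ of nodes of one copy. Let $A_{\mathcal R}$ be the event that all nodes are null, those outside $\mathcal R$ have $P_i>\lambda$, and those in $\mathcal R$ have $P_i\le\eta$. It has positive probability. Choose $\eta>0$ so small that, on $A_{\mathcal R}$ and for all $t\ge\alpha$ in $I$, the base set of $P$ is $\mathcal R$ and that of $P^{j\to0}$ is $\mathcal R\cup\{j\}$. On this event, $\bar b_j>0$ for $j\notin\mathcal R$.

Since $t_0>0$, some $\mathfrak F(\mathcal R)$ is nonempty, so $u>0$ on $I$. Moreover $\mathbb E\sum_j\bar b_j\le B$. This follows from (B.2) for unpooled nodes and from the definition of $\omega$ for pooled nodes.

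Since the filter is not the identity, there are $\mathcal R$ and $j\in\mathcal R\setminus\mathfrak F(\mathcal R)$. On $A_{\mathcal R\setminus\{j\}}$, with $\alpha=t_0$, the positive share $\bar b_j$ is missing from the sum defining $\rho(t_0)$. Therefore $\rho(t_0)<Bt_0/u(t_0)\le q$.

**Step 3: $t^*\Rightarrow t_0$.** Fix $\varepsilon>0$. On $[t_0+\varepsilon,1]$, the function $Bt-qu(t)$ is bounded below by a positive number. By (D.1), these thresholds fail the WFBH inequality with probability tending to one.

By Assumption 2, there is an open interval $J\subset(t_0-\varepsilon,t_0)\cap I$ on which $qu(t)-Bt$ is bounded below by a positive number. In an all-null copy, a limiting weighted $p$-value falls in the middle third of $J$ with positive probability. Hence, with probability tending to one, order $n$ weighted $p$-values lie in $J$, even after $d$ changes, and they satisfy the WFBH inequality. This proves $t^*\Rightarrow t_0$. Together with Steps 1 and 2, it proves (i).

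**Step 4: loads of constant windows.** For $\alpha\le\beta$ in $I$, put $\mathcal T_j=\{t\in[\alpha,\beta]:j\in\bar{\mathcal U}_t(P^{j\to0})\}$ and

$$\Lambda(\alpha,\beta)=\mathbb E\sum_{j:\,\mathcal T_j\ne\emptyset}\bar b_j(P)\,\frac{\sup\mathcal T_j}{\inf_{t\in\mathcal T_j}u(t)}.$$

Each $\mathcal T_j$ is a finite union of intervals whose endpoints are $\alpha$, $\beta$, or weighted $p$-values of other nodes. Almost surely those weighted $p$-values are distinct and differ from $\alpha$ and $\beta$. So each summand is almost surely continuous at any given value of $\alpha$, $\beta$ and the pooled weight, and it is locally bounded. Thus $\Lambda$ is continuous.

Clearly $\Lambda(t,t)=\rho(t)$, and enlarging the window does not decrease any summand. Choose $\mathcal R$ and $j\in\mathfrak F(\mathcal R)$. On $A_{\mathcal R\setminus\{j\}}$ we have $\mathcal T_j=[\alpha,\beta]$, so $\Lambda$ is strictly increasing in $\beta$.

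We next show that

$$L[\alpha,\beta]\Rightarrow\Lambda(\alpha,\beta). \tag{D.2}$$

With probability tending to one, all weights at vectors within $d+1$ changes of $\mathbf p$ exceed $\beta/\lambda$. Also, the weights do not change as one coordinate varies over $[0,\lambda]$. So for $t\in[\alpha,\beta]$,

$$j\in\mathcal U_t(\mathbf p'^{\,j\to v})\iff v\le t/w_j(\mathbf p'^{\,j\to0})\ \text{ and }\ j\in\mathcal U_t(\mathbf p'^{\,j\to0}),$$

and in that case the two filtered sets coincide. Consequently

$$h_j(\mathbf p')c_j(\mathbf p')=b_j(\mathbf p')\,\frac{\sup\mathcal T}{\min_{t\in\mathcal T}|\mathcal U_t(\mathbf p'^{\,j\to0})|},$$

where $\mathcal T$ is $\mathcal T_j$ computed in the copy of $j$ with pooled weight $\omega_n(\mathbf p'^{\,j\to0})$. The term is zero if $\mathcal T$ is empty.

By (D.1), the denominator is $n\{\inf_{\mathcal T}u+o_P(1)\}$, uniformly in $j$ and $\mathbf p'$. For a given $\mathbf p'$, the pooled weight $\omega_n(\mathbf p'^{\,j\to0})$ takes at most two values, according to whether $j$ is a pooled node with $p'_j>\lambda$. Both tend to $\omega$. Split the sum over $j$ accordingly and apply the uniform law to each part. The altered copies contribute $O_P(1/n)$. This proves (D.2).

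**Step 5: the rounds.** By continuity and Step 2, $\rho<q$ on $[t_0,t_\infty)$. For $t_s\in[t_0,t_\infty]$,

$$\Lambda(t_s,t_s)=\rho(t_s)\le q=\rho(t_\infty)\le\Lambda(t_s,t_\infty).$$

So a unique $t_{s+1}\in[t_s,t_\infty]$ solves $\Lambda(t_s,t_{s+1})=q$, and $t_1>t_0$. The limit $t$ of this sequence satisfies $\Lambda(t,t)=q$, so it is $t_\infty$.

We prove $\tau_s\Rightarrow t_s$ by induction. Each statement about vectors within $d$ changes of $\mathbf p$ uses the preceding convergence within $d+2$ changes, and holds with probability tending to one.

Choose $\delta>0$ with $\Lambda(t_0-\delta,t_0+\delta)<q$. By Step 3, the window $[t^*,t^*]$ lies in $[t_0-\delta,t_0+\delta]$. By (D.2), the initial check of Procedure 1 is passed, so $\tau_0=t^*\Rightarrow t_0$.

Now assume $\tau_s\Rightarrow t_s$.

- Let $\beta\in I$ with $\beta>t_{s+1}$. Choose $\delta>0$ with $t_s+\delta<\beta$ and $\Lambda(t_s+\delta,\beta)>q$. For every $\kappa\ge\beta$, the window $[\tau_s,\tau_s\vee\kappa]$ contains $[t_s+\delta,\beta]$. By (D.2) its load exceeds $q$, so $\tau_{s+1}<\beta$.
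- Let $t_s<\beta<t_{s+1}$. Choose $\delta>0$ with $t_s+\delta<\beta$ and $\Lambda(t_s-\delta,\beta)<q$. For every $\kappa\le\beta$, the window lies in $[t_s-\delta,\beta]$. By (D.2) its load is below $q$, so $\tau_{s+1}\ge\beta-q/m$.

With $\tau_{s+1}\ge\tau_s$, these bounds give $\tau_{s+1}\Rightarrow t_{s+1}$. Step 1 then gives convergence of the FDP, which proves (ii). Under the assumptions of (iii), the right side of (4.1) vanishes, so $\phi(t_s)=\rho(t_s)\to q$. ∎

## Appendix E: Proof of Theorem 4

Here $|g|n_d/|\mathcal H_d|=1$ for every group, and all weights lie in $[1/2,\,2/(1-\lambda)]$. By (B.1), the share of the root is at most 1, and the shares of two siblings sum to at most 2. At a threshold $t\le q$, a node can be reported only if all $p$-values on its path from the root are at most $2q$. Note that $t^*\le q$ always.

Let $Z$ be the set of nodes whose path from the root, including the node itself, contains at most one $p$-value above $2q$. At most $(k+1)2^{\ell-1}$ nodes have exactly $\ell\ge1$ true nulls on their path. Each belongs to $Z$ with probability at most $\ell(2q)^{\ell-1}$. Hence

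$$\mathbb E|Z|\le k+\frac{k+1}{(1-4q)^2},\qquad\text{so}\qquad|Z|=O_P(k).$$

**Proof of (i).** We have $\mathcal U^*\subseteq Z$. Any discovery therefore requires $p_{\rm root}\le2t^*\le2q|Z|/m$. For each constant $C>0$,

$$\Phi^{-1}(1-Ck/m)=\sqrt{2\log(m/k)}+o(1).$$

Thus $\mathbb P[p_{\rm root}\le Ck/m]\to0$, and (i) follows. ∎

**Proof of (ii).** Fix a neighbor $\mathbf y$ of $\mathbf p$ and $\kappa\in[0,q]$, and consider the window $[t^*,t^*\vee\kappa]$. A non-root node has positive cost at $\mathbf y$ only if its parent is in $Z$. The nodes with positive cost thus have total share at most $1+2|Z|$.

For each node $a$, let $z_a$ be the largest value of $w_i(\mathbf y)y_i$ on its path from the root. Rank the nodes by increasing $z_a$, breaking ties first by increasing depth. Let $j$ be a child of the node $a$ of rank $\ell$. None of the first $\ell$ nodes is a strict descendant of $a$. Changing $y_j$ alters only the weighted $p$-values of the children of $a$, so it leaves the $z$-values of these $\ell$ nodes unchanged.

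If $j\in\mathcal U_t(\mathbf y^{j\to v})$, then $t\ge z_a$, so this set contains all of these $\ell$ nodes as well as $j$. Apply Lemma A2(b) with $r=\ell+1$, and with $r=1$ for the root. Bounding each maximum by a sum gives

$$L[t^*,t^*\vee\kappa](\mathbf y)\le\frac qm(1+2|Z|)+\kappa\Big(1+\sum_{\ell=1}^{m-1}\frac2{\ell+1}\Big)\le\frac qm(1+2|Z|)+\kappa(1+2\log m).$$

The event $1+2|Z|\le m/2$ has probability tending to one. On it, since $\tau_0=t^*$,

$$\tau_S\ge\tau_1\ge\frac q{2+4\log m}-\frac qm.$$

So for some constant $C'>0$ and large $m$, the base set contains every node with $p_j\le C'/\log m$. By the bound $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, it contains every node with

$$X_j\ge x_m:=\sqrt{2\log\{(\log m)/C'\}}=\sqrt{2\log\log m}+o(1).$$

For large $m$, the probability that some false null has $X_j<x_m$ is at most

$$k\,e^{-(\mu-x_m)^2/2}\le\exp\Big\{-\tfrac12\big(\mu-x_m-\sqrt{2\log k}\big)^2\Big\}\to0.$$

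The false nulls form a rooted subtree, so once they are all in the base set, they all pass the filter. ∎
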